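\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Acc}{Acc}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}

\title{Sequential Screening Attains the Bayes Error\\ under Every Symmetric Manipulation Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
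When agents can manipulate their features, a single classifier generally cannot accept exactly the qualified ones, and finding the best classifier is NP-hard even for metric costs. We show that both obstacles disappear when classifiers are deployed in sequence. For \emph{every} symmetric cost, every budget $\tau$, and \emph{every} set of qualified agents separated from the rest by a cost $\gamma>0$, some pipeline of at most $\max\{1,2\tau/\gamma\}$ pass/fail tests accepts exactly the qualified agents. The pipeline is deterministic, public, and the same for everyone. On a finite metric space, a pipeline whose error under manipulation equals the Bayes error without manipulation can be found in polynomial time.

The number of stages is optimal up to a factor of two. For norms on $\R^d$ it drops to $\log_2(\tau/\gamma)+O(1)$, which is optimal up to the additive constant. Without symmetry, it is NP-hard to decide whether an error-free pipeline exists.
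\end{abstract}

\section{Introduction}

Employers, universities and lenders rarely decide on the basis of one evaluation. An applicant is examined several times and must clear every round. Because much depends on the outcome, she may spend effort on looking qualified, and she may change how she looks from one round to the next.

Strategic classification \cite{BS11,HMPW16} studies such behavior when there is one round, and it has identified two basic obstacles. The first is that manipulation costs accuracy even when the learner may use any classifier whatsoever. Under Euclidean costs, for instance, the set of agents who end up accepted can never have a convex corner or a narrow part \cite{TR25}. The second is computational: for general metric costs, the accuracy of the best classifier is NP-hard to approximate \cite{HMPW16}.

Cohen, Sharifi-Malvajerdi, Stangl, Vakilian and Ziani \cite{CSSVZ23} introduced the version with several rounds. A \emph{firm} announces a sequence of tests, and an \emph{agent} pays for each change that she makes to her features along the way. They found that agents can ``zig-zag'' through a pipeline far more cheaply than they could satisfy all of its tests at once. They also posed the firm's problem of minimizing its error against such agents. In view of the hardness results for one classifier, they set that problem aside and proposed a conservative defense, which tightens each test by the manipulation budget. This defense keeps out all unqualified agents, but it also loses some qualified ones.

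We solve the problem that was set aside, for a firm that may choose its tests and their number freely. For symmetric costs, manipulation need not cost such a firm any accuracy.

\paragraph{Our Contributions.}
Our main tool is an exact exchange between stages and budget (Lemma~\ref{lem:double}). Under any symmetric cost, a pipeline with $k$ stages facing budget $\tau$ can be turned into one with $2k$ stages that accepts \emph{exactly the same agents} when they have budget $2\tau$. The new pipeline runs the old tests forward, runs them backward, and ends with one new test. That test is the conservative defense, applied to the cost of zig-zagging through everything before it.

Iterating gives the main result, Theorem~\ref{thm:main}. If every move between an unqualified and a qualified point costs at least $\gamma$, then at most $\max\{1,2\tau/\gamma\}$ stages classify every agent correctly. We assume nothing about the feature space or the shape of the qualified set, and the cost need not satisfy the triangle inequality. The theorem covers norms, quadratic costs, Hamming and edit distance, weighted undirected graphs, and the metrics used to prove hardness in \cite{HMPW16}.

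In Section~\ref{sec:algo} we show that the pipeline uses only logarithmically many distinct tests, and that on a finite space these can be computed in polynomial time. Hence, for every finite metric, the firm can efficiently attain the Bayes error of the problem without manipulation. In Section~\ref{sec:linear} we show that \emph{linear} tests suffice for binary features.

In Section~\ref{sec:stages} we determine how many stages are needed. The general bound is tight up to a factor of two. For norms on $\R^d$, the answer is $\log_2(\tau/\gamma)$ up to an additive constant. Here the construction is explicit: a fixed list of tests, appended to any classifier, protects it against manipulation.

Finally, Section~\ref{sec:asym} examines the role of symmetry. The main theorem can fail for an arbitrarily small asymmetry, and on directed graphs it is NP-hard to decide whether an error-free pipeline exists. One does always exist if the graph is strongly connected.

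\paragraph{Related Work.}
The closest result is due to Qiu and Shan \cite{QS25}. They study the model of \cite{CSSVZ23} with two linear criteria and two linear tests in the plane. They show that the firm can attain the first best if the agent first sends a message that determines which tests she will face. We use more stages and more general tests than they do. In return we need no communication, and we handle arbitrary qualified sets and arbitrary symmetric costs. Other multi-stage models \cite{HHW21,HAL26a,HAL26b} ask how to induce real improvement, which plays no role here.

For one classifier, the limits on expressiveness are studied in \cite{TR25} and the statistical effects of manipulation in \cite{ZC21,SVXY21,CMMS24}. The objective of allowing no false positives appears in \cite{ABBN22}, and the burden that a defense places on qualified agents in \cite{MMDH19}.

Screening by making agents waste resources is an old idea \cite{NZ82,HR08}, and tests that qualified agents must themselves game appear in \cite{PS22}. If budgets were money that the firm could collect, an entry fee would shrink them directly. Our firm has only tests, and each agent may have just a few indivisible moves with unrelated prices. The difficulty is to make all agents spend the right amounts using one common list of tests. Deneckere and Severinov \cite{DS22} obtain strong implementation results from many costly messages. There, each message is priced against the agent's true type, so a liar pays repeatedly. Here manipulation persists, so an agent who has paid once is indistinguishable from the one she imitates.

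\section{Our Model}

We use the model of \cite{CSSVZ23}, with general tests in place of half-spaces. An agent is a point of a set $\X$. The \emph{qualified} agents form a set $P\subseteq\X$, and $N=\X\setminus P$ is the set of \emph{unqualified} agents. Manipulation does not change whether an agent is qualified.

We identify a test with the set $H\subseteq\X$ of points that pass it. A \emph{pipeline} with $k$ stages is a sequence $\Pi=(H_1,\dots,H_k)$ of tests, announced in advance. An agent is accepted if she passes all of them in order.

Changing features from $x$ to $y$ costs $c(x,y)\in[0,\infty]$, where $c(x,x)=0$. Every agent has a total budget $\tau\in(0,\infty)$. The firm knows $c$ and $\tau$. Until Section~\ref{sec:asym} we assume the following.

\begin{assumption}\label{as:sym}
The cost is symmetric: $c(x,y)=c(y,x)$ for all $x,y\in\X$.
\end{assumption}

\subsection{Agent's Manipulation}

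\begin{definition}[Walks and Accepted Agents]
A \emph{walk} of agent $x$ through $\Pi=(H_1,\dots,H_k)$ is a sequence $x=x^{(0)},x^{(1)},\dots,x^{(k)}$ with $x^{(i)}\in H_i$ for all $i\in[k]$. Its cost is $\sum_{i=1}^k c(x^{(i-1)},x^{(i)})$. The \emph{accepted set} $\Acc_\tau(\Pi)$ consists of the agents who have a walk of cost at most $\tau$.
\end{definition}

Equivalently, the agent values acceptance at $\tau$, maximizes value minus cost, and breaks ties in favor of acceptance. Lemma~\ref{lem:double} and Theorem~\ref{thm:main} hold with the same proofs if ties are broken the other way.

\subsection{Firm's Objectives}

\begin{definition}[Perfect Pipelines and Margins]
A pipeline has \emph{no false positives} if $\Acc_\tau(\Pi)\subseteq P$. It is \emph{perfect} if $\Acc_\tau(\Pi)=P$. The \emph{margin} of an agent $x$ is $\inf_{q\in N}c(q,x)$.
\end{definition}

We also allow noisy labels. For a distribution $\D$ on $\X\times\{0,1\}$ and a set $A\subseteq\X$, let
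\[
\err(A)=\Pr_{(x,y)\sim\D}\bigl[\mathbf{1}[x\in A]\neq y\bigr].
\]
The \emph{defender's game} is to minimize $\err(\Acc_\tau(\Pi))$ over pipelines $\Pi$. Its value is at least the \emph{Bayes error} $\min_A\err(A)$, which is the best that the firm could do if nobody manipulated.

\section{A Perfect Defense for Symmetric Costs}\label{sec:main}

\subsection{The Best Defense with One Stage}

We begin with one stage. This includes simultaneous testing, since a conjunction of tests is itself a test. The following is the general form of the conservative defense of \cite{CSSVZ23}.

\begin{claim}\label{cl:one}
For a budget $\sigma>0$, let $T=\{z: c(q,z)>\sigma\text{ for all }q\in N\}$. Then $T\subseteq\Acc_\sigma(T)\subseteq P$. Moreover, every test $H$ with $\Acc_\sigma(H)\subseteq P$ satisfies $\Acc_\sigma(H)\subseteq\Acc_\sigma(T)$.
\end{claim}

\begin{proof}
Agents in $T$ pass without moving. A test has no false positives exactly when no unqualified agent can afford any of its points, that is, when it is a subset of $T$.
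\end{proof}

Thus one stage is perfect if every qualified agent has a margin larger than the budget. Otherwise it may accept nobody at all.

\subsection{Zig-Zagging as a Defense}

\begin{example}\label{ex:three}
Let $\X=\{-2,0,3\}$, $c(x,y)=|x-y|$, $P=\{-2,3\}$ and $\tau=4$. The unqualified agent $0$ can afford every point, so one stage without false positives rejects everyone. Now consider the pipeline
\[
\{-2,3\},\qquad\{0,3\},\qquad\{-2,3\},\qquad\{-2,0\}.
\]
Agent $-2$ moves to $0$ for the second test and back for the third, paying $4$. Agent $3$ moves to $0$ for the last test, paying $3$. Agent $0$ must start by moving to $-2$ or to $3$, and in either case she pays at least $6$ in total. The pipeline is perfect.
\end{example}

Each qualified agent is made to spend so much that an imitator, who must first pay to reach her, runs out of budget. Different agents need different walks for this. However, every point that a test leaves open for one agent is also open to all others, and it may give an unqualified agent a shortcut. The next lemma resolves this conflict by using symmetry: a shortcut from an unqualified agent to a qualified one can also be traveled in the opposite direction.

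\subsection{Trading Stages for Budget}

\begin{lemma}[Doubling]\label{lem:double}
Let $\Pi=(H_1,\dots,H_k)$ be any pipeline and let $\sigma>0$. There is a test $T$ such that the $2k$-stage pipeline
\[
\Pi'=(H_1,\dots,H_{k-1},H_k,H_{k-1},\dots,H_1,T)
\]
satisfies $\Acc_{2\sigma}(\Pi')=\Acc_\sigma(\Pi)$.
\end{lemma}

\begin{proof}
Let $A=\Acc_\sigma(\Pi)$ and $B=\X\setminus A$. Write $x\sim z$ if there is a sequence
\[
x=y_0,\ y_1,\ \dots,\ y_{2k-1},\ y_{2k}=z
\]
such that $y_i,y_{2k-i}\in H_i$ for all $i\in[k]$ and $\sum_{i=1}^{2k}c(y_{i-1},y_i)\le2\sigma$. Whatever the last test $T$ is,
\begin{equation}\label{eq:acc}
\Acc_{2\sigma}(\Pi')=\{x: x\sim z\text{ for some }z\in T\}.
\end{equation}
Assumption~\ref{as:sym} gives this relation three properties.
\begin{enumerate}
\item[(i)] \emph{If $x\sim z$, then $z\sim x$.} The reversed sequence meets the same constraints and has the same cost.
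\item[(ii)] \emph{If $p\in A$, then $p\sim p$.} Follow a walk of $p$ through $\Pi$ of cost at most $\sigma$, and then retrace it.
\item[(iii)] \emph{If $q,q'\in B$, then $q\not\sim q'$.} Otherwise $y_0,y_1,\dots,y_k$ is a walk of $q$ through $\Pi$, and $y_{2k},y_{2k-1},\dots,y_k$ is a walk of $q'$ through $\Pi$. Each costs more than $\sigma$, yet together they cost at most $2\sigma$.
\end{enumerate}
Now define
\begin{equation}\label{eq:last}
T=\{z: q\not\sim z\text{ for all }q\in B\}.
\end{equation}
By \eqref{eq:acc}, no agent in $B$ is accepted. By (iii), we have $B\subseteq T$.

It remains to show that every $p\in A$ is accepted. If $p\in T$, this follows from (ii) and \eqref{eq:acc}. If $p\notin T$, then $q\sim p$ for some $q\in B$. By (i) we have $p\sim q$, and $q\in T$. So $p$ is accepted in this case too.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
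Let $c$ be a symmetric cost on any set $\X$, let $P\subseteq\X$, and let $\tau>0$.
\begin{enumerate}
\item For every $k=2^j$ with $j\ge0$, there is a $k$-stage pipeline that has no false positives and accepts every agent whose margin exceeds $\tau/k$.
\item If $c(q,p)\ge\gamma>0$ for all $q\in N$ and $p\in P$, then there is a perfect pipeline with at most $\max\{1,2\tau/\gamma\}$ stages.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $T_0$ be the test of Claim~\ref{cl:one} for the budget $\tau/k$, and let $A=\Acc_{\tau/k}(T_0)$. Then $A\subseteq P$, and $A$ contains every agent whose margin exceeds $\tau/k$. Start from $\Pi_0=(T_0)$ and apply Lemma~\ref{lem:double} repeatedly. This gives pipelines $\Pi_i$ with $2^i$ stages and $\Acc_{2^i\tau/k}(\Pi_i)=A$. The pipeline $\Pi_j$ proves the first part.

For the second part, let $k$ be the least number of the form $2^j$, $j\ge0$, that exceeds $\tau/\gamma$. Then $k\le\max\{1,2\tau/\gamma\}$, and every qualified agent has margin at least $\gamma>\tau/k$.
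\end{proof}

\subsection{Solving the Defender's Game}\label{sec:algo}

The pipelines above have short descriptions. Write $\Pi_i=(W_i,T_i)$, where $T_i$ is the last test and $W_0$ is empty. By induction each $W_i$ is a palindrome, and $W_{i+1}=(W_i,T_i,W_i)$. The tests therefore follow the classical ruler sequence
\[
T_0,\ T_1,\ T_0,\ T_2,\ T_0,\ T_1,\ T_0,\ T_3,\ \dots
\]
Stage $t$ uses $T_i$, where $2^i$ is the largest power of two dividing $t$. So the $j+1$ tests $T_0,\dots,T_j$ specify all $2^j$ stages.

\begin{theorem}\label{thm:game}
Let $|\X|=n$, and let $c$ be symmetric with $c(x,y)\ge\gamma>0$ for all $x\ne y$. For every distribution $\D$, the value of the defender's game equals the Bayes error. Given $\D$, $c$ and $\tau$, an optimal pipeline can be computed, in the form above, with $O(n^3\log(2+\tau/\gamma))$ arithmetic operations.
\end{theorem}

\begin{proof}
The set $P=\{x:\D(x,1)>\D(x,0)\}$ attains the Bayes error. By Theorem~\ref{thm:main} it has a perfect pipeline $\Pi_j$ with $j=O(\log(2+\tau/\gamma))$.

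To compute the tests, let $c_i(x,z)$ be the least cost of starting at $x$, passing the tests of $W_i$, and making one further move to $z$. Splitting $W_{i+1}$ at its middle test gives
\[
c_0=c,\qquad c_{i+1}(x,z)=\min_{y\in T_i}\bigl(c_i(x,y)+c_i(y,z)\bigr),
\]
where an empty minimum is $\infty$. In every application of Lemma~\ref{lem:double} the rejected set is $B=N$. Claim~\ref{cl:one} and \eqref{eq:last} therefore give
\[
T_i=\{z: c_i(q,z)>2^{i-j}\tau\text{ for all }q\in N\},\qquad i=0,\dots,j.
\]
Each step of this recursion takes $O(n^3)$ operations.
\end{proof}

In contrast, for one classifier on a finite metric space it is NP-hard to approximate the optimal accuracy to within an inverse polynomial \cite[Section~4]{HMPW16}.

If $\D$ is unknown, the firm can run any ordinary learning algorithm on unmanipulated labeled data and let $P$ be the positive region of its output. The error of the resulting pipeline on strategic agents equals the error of that output on honest agents. Every generalization guarantee of the learning algorithm thus carries over unchanged.

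\subsection{Linear Tests}\label{sec:linear}

On all of $\R^d$ with a convex cost, a pipeline of half-spaces accepts a convex set, because walks can be averaged. General qualified sets then require non-linear tests. This restriction disappears for binary features.

\begin{corollary}\label{cor:linear}
Let $\X\subset\R^d$ be the vertex set of a polytope, such as $\{0,1\}^d$, and let $c$ be any metric on $\X$. For every $\tau$, every $P\subseteq\X$ has a perfect pipeline consisting of linear tests.
\end{corollary}

\begin{proof}
Let $\gamma$ be the least distance between distinct points, and let $r=\lfloor\tau/\gamma\rfloor+1$. Take a perfect pipeline from Theorem~\ref{thm:main}. For each $z\in\X$, some half-space meets $\X$ in exactly $\X\setminus\{z\}$. Replace every test $H\ne\X$ by $r$ consecutive copies of the block of tests $(\X\setminus\{z\})_{z\notin H}$.

An agent who stays at a point of $H$ passes all of these, so the qualified agents are still accepted. Conversely, a walk of cost at most $\tau$ makes fewer than $r$ moves. It is therefore stationary during one of the $r$ blocks that replace $H$, and its position there lies in $H$. These positions form a walk through the original pipeline, which costs no more by the triangle inequality.
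\end{proof}

This pipeline has $O(|\X|(1+\tau/\gamma)^2)$ stages, a bound that is exponential in $d$ for the full cube.

\section{The Number of Stages}\label{sec:stages}

\subsection{General Costs}

\begin{claim}\label{cl:lower}
Let $\X=\{p,q\}$, $P=\{p\}$ and $c(p,q)=\gamma$. No process with $k\le\tau/\gamma$ stages accepts $p$ and rejects $q$, even if it chooses its tests adaptively.
\end{claim}

\begin{proof}
Both agents can afford every sequence of $k$ positions.
\end{proof}

Hence the margin $\tau/k$ in the first part of Theorem~\ref{thm:main} is exactly optimal. The length in the second part is optimal up to a factor of two.

The first part does not extend to all integers $k$. In Example~\ref{ex:three} both qualified agents have margin larger than $\tau/3$, yet no three-stage pipeline is perfect. To see this, suppose that one is. Since agent $0$ can imitate the others, every walk of agent $3$ must cost more than $1$, and every walk of agent $-2$ more than $2$. So agent $3$ ends at $0$, which must pass the third test, and agent $-2$ goes to $0$ and back. She cannot be at $0$ at the first stage, as agent $0$ would then be accepted. Thus she is there at the second stage. But she could then stay there for a total cost of $2$, a contradiction.

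\subsection{Costs Based on a Norm}

When moves of every length are available, exponentially fewer stages suffice. In this subsection $\X=\R^d$ carries an arbitrary norm, and $\dist$ denotes distance in that norm. Fix a unit vector $u$ and a linear functional $f$ with $f(u)=1$ and $|f(x)|\le\|x\|$ for all $x$. Changing $f$ by $t$ requires a move of length at least $|t|$, and a move along $u$ attains this.

\begin{theorem}\label{thm:norm}
Let $c(x,y)=\varphi(\|x-y\|)$, where $\varphi$ is continuous and strictly increasing, $\varphi(0)=0$, and $\varphi(R)=\tau$. Let $0<\eps\le R$ and $m=\lceil\log_2(R/\eps)\rceil+1$. There are tests $G_0,\dots,G_m$ such that, for every $S\subseteq\R^d$,
\[
S\ \subseteq\ \Acc_\tau(S,G_0,\dots,G_m)\ \subseteq\ \{x:\dist(x,S)<\eps\}.
\]
In particular, $\lceil\log_2(R/\eps)\rceil+3$ stages suffice to accept every agent at distance at least $\eps$ from $N$, with no false positives.
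\end{theorem}

\begin{proof}
The function $s\mapsto\varphi(s)+\sum_{i=0}^{m-1}\varphi(2^is)$ is continuous and vanishes at $0$. It exceeds $\tau$ at $s=\eps$, because $2^{m-1}\eps\ge R$. Choose $s\in(0,\eps)$ at which it equals $\tau$, and let
\[
G_i=\{x: f(x)\text{ is an odd multiple of }2^is\}.
\]
From any point, a move of length at most $s$ reaches $G_0$. Every odd integer is adjacent to an integer congruent to $2$ modulo $4$. So from any point of $G_i$, the shortest move to $G_{i+1}$ has length exactly $2^is$.

An agent in $S$ stays put for the first test and then makes these moves, paying at most $\tau$. Conversely, every walk pays at least $\sum_{i=0}^{m-1}\varphi(2^is)=\tau-\varphi(s)$ after passing $G_0$. An accepted agent therefore reaches $S$ by a move of length at most $s<\eps$.

For the last statement, take $S=\{x:\dist(x,N)\ge\eps\}$.
\end{proof}

The added tests do not depend on $S$ or on the population, and each reads a single linear feature. The classifier $S$ is evaluated once, as a black box.

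\begin{corollary}
For the costs of Theorem~\ref{thm:norm} and every Borel distribution $\D$, the infimum of the error over pipelines equals the Bayes error.
\end{corollary}

\begin{proof}
Let $\mu$ be the distribution of features, let $P$ attain the Bayes error, and let $\eta>0$. Choose a compact $S\subseteq P$ with $\mu(P\setminus S)\le\eta$. The $\eps$-neighborhoods of $S$ decrease to $S$, so for small $\eps$ they add mass at most $\eta$. The pipeline of Theorem~\ref{thm:norm} then has error at most $\err(P)+2\eta$.
\end{proof}

For norm costs we have $R=\tau$, and the length in Theorem~\ref{thm:norm} is optimal up to an additive constant.

\begin{theorem}\label{thm:normlower}
Let $c(x,y)=\|x-y\|$, let $\eps>0$, and let $N=\{x:f(x)\in\eps+2\eps\Z\}$. Every pipeline that has no false positives and accepts all agents at distance at least $\eps$ from $N$ has more than $\log_2(\tau/\eps)-1$ stages.
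\end{theorem}

\begin{proof}
Let $(H_1,\dots,H_k)$ be such a pipeline; its tests are nonempty. Define the cost of passing the tests from stage $i$ onward by
\[
V_{k+1}=0,\qquad V_i(x)=\inf_{y\in H_i}\bigl(\|x-y\|+V_{i+1}(y)\bigr).
\]
Each $V_i$ is $1$-Lipschitz. It follows that $V_{i+1}\le V_i$, with equality on $H_i$. Let $b=\tau+\eps$. We show by induction that
\begin{equation}\label{eq:flat}
b-2^i\eps\le V_i(x)\le b\qquad\text{for all }x\in\R^d.
\end{equation}

We have $V_1\ge\tau$ on $N$, and $V_1\le\tau$ on $\{x:f(x)\in2\eps\Z\}$. Every point is within $\eps$ of both sets, which gives \eqref{eq:flat} for $i=1$.

Suppose that \eqref{eq:flat} holds for some $i\le k$. Then $V_{i+1}\le V_i\le b$. Given $x$ and $\eta>0$, choose $y\in H_i$ with $\|x-y\|+V_{i+1}(y)\le b+\eta$. Since $V_{i+1}(y)=V_i(y)\ge b-2^i\eps$,
\[
V_{i+1}(x)\ \ge\ V_{i+1}(y)-\|x-y\|\ \ge\ 2V_{i+1}(y)-b-\eta\ \ge\ b-2^{i+1}\eps-\eta.
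\]
Letting $\eta\to0$ completes the induction. At $i=k+1$, \eqref{eq:flat} yields $2^{k+1}\eps\ge b>\tau$.
\end{proof}

\section{Asymmetric Costs}\label{sec:asym}

We now drop Assumption~\ref{as:sym}. It cannot be relaxed to approximate symmetry.

\begin{example}
Let $\X=\{p,q\}$, $P=\{p\}$ and $0<\tau=c(q,p)<c(p,q)$. Agent $p$ cannot afford to move, so she is accepted only if the point $p$ passes every test. In that case $q$ is accepted too. No pipeline of any length is perfect.
\end{example}

Asymmetry also brings back computational hardness. For a directed graph on $\X$, the \emph{graph cost} $c(x,y)$ is the number of arcs in a shortest directed path from $x$ to $y$, or $\infty$ if there is none.

\begin{theorem}\label{thm:hard}
For graph costs and $\tau=2$, it is NP-hard to decide whether a given set $P$ has a perfect pipeline of any length.
\end{theorem}

\begin{proof}
We reduce from 3-SAT. The graph has a vertex for each literal, a vertex for each clause, and one more vertex $q$. There are arcs from $q$ to each clause, from each clause to its literals, and from each literal $a$ to its negation $\bar a$. Let $P$ be the set of clauses.

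Given a satisfying assignment, use three tests: the clauses, the true literals, and the false literals. Each clause agent pays $2$. Agent $q$ needs three moves, and literal agents cannot reach the first test. The pipeline is perfect.

Conversely, take a perfect pipeline. Each literal $a$ fails some test, since otherwise agent $a$ is accepted without moving. Let $\ell(a)$ be the last stage at which it fails. Make $a$ true if $\ell(a)>\ell(\bar a)$, and assign any remaining variables arbitrarily.

Fix a clause $C$. Agent $q$ can copy any walk of $C$ at an extra cost of at most $1$, so $C$ has no walk of cost at most $1$. Her accepted walk thus costs exactly $2$. For some literal $a$ of $C$, it reaches $\bar a$ at some stage $t$, either directly or after a stop at $a$, and then stays there. Hence $\ell(\bar a)<t$. If also $\ell(a)<t$, then using $a$ in place of $\bar a$ from stage $t$ onward would give a walk of cost $1$. Therefore $\ell(a)\ge t>\ell(\bar a)$, so $a$ is true and $C$ is satisfied.
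\end{proof}

The reduction relies on moves that can never be undone. For graph costs, such moves are the only obstacle.

\begin{theorem}\label{thm:strong}
Let $c$ be the graph cost of a finite strongly connected directed graph of diameter $\Delta$, and let $\tau$ be a positive integer. Every $P\subseteq\X$ has a perfect pipeline with at most $\tau(\Delta+1)$ stages.
\end{theorem}

\begin{proof}
We may assume that $\emptyset\ne P\ne\X$. The pipeline consists of $\tau$ rounds. Let $S_0=P$, and suppose that a nonempty proper subset $S_{r-1}$ of $\X$ has been defined. Let $g(x)$ be the directed distance from $x$ to $\X\setminus S_{r-1}$. Round $r$ consists of the tests
\[
\{x:g(x)\ne i\},\qquad i=0,1,\dots,\Delta.
\]
For each $x\in S_{r-1}$, choose an out-neighbor $\pi(x)$ with $g(\pi(x))=g(x)-1$. Let $S_r=\pi(S_{r-1})$. This set is nonempty, and it is proper because $|S_r|\le|S_{r-1}|$.

An agent who starts round $r$ at $x\in S_{r-1}$ passes it with one move, to $\pi(x)\in S_r$, made just before the test with $i=g(x)$. So every qualified agent has a walk of cost $\tau$.

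On the other hand, each point fails some test of each round. Every walk therefore makes a move between the first and last tests of each round. The very first test is $P$, so an unqualified agent must also move before it. She pays at least $\tau+1$.
\end{proof}

\section{Discussion}

Under symmetric costs, the loss of accuracy and the hardness of strategic classification both come from testing the agent only once. The zig-zagging identified in \cite{CSSVZ23} as a weakness of pipelines is also what lets a pipeline remove them.

This accuracy has a price for qualified agents near the boundary. Under a metric cost, any pipeline without false positives must charge an agent of margin $\delta$ at least $\tau-\delta$, since otherwise a nearby unqualified agent could copy her. The perfect pipeline of Theorem~\ref{thm:main} charges her at most $\tau$. It charges her nothing if $\delta>\tau$, because her position then passes every test. Our tests are also generally not monotone. This cannot be avoided under Euclidean costs, where monotone tests in sequence act as their conjunction \cite{CSSVZ23}.

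We have assumed a known, common budget. For norm costs, suppose instead that budgets vary in $[\tau,\tau+\eta]$. The proof of Theorem~\ref{thm:norm} shows that the same pipeline accepts all of $S$, and nobody at distance $\eps+\eta$ or more from $S$. The term $\eta$ is necessary, because an agent with the largest budget can copy any agent with the smallest budget within distance $\eta$. The width of the band in which errors remain is thus set by the inequality between budgets, however large the budgets themselves are.

Three questions remain open. Which weighted asymmetric costs admit perfect pipelines for all qualified sets, in a way that unifies Theorems~\ref{thm:main} and~\ref{thm:strong}? What is the exact worst-case number of stages when $\lfloor\tau/\gamma\rfloor+1$ is not a power of two? And how much of the guarantee survives when features are measured with noise?

\end{document}
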